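\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\Heat}{\mathcal H}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Nl}{\mathcal N}
\newcommand{\PP}{\mathsf P}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\V}{\mathbb V}

\begin{document}
\begin{frontmatter}

\title{Parallel complexity of robust losses for time-dependent Burgers-type simulations of pollution propagation: P-completeness under Neumann boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust Physics Informed Neural Networks evaluate, in parallel over a space-time grid, a loss that is meant to be equivalent to the true error. Sikora et al.\ applied them to a linear model of air pollution and to a Burgers-type extension, at similar cost. We show that in the worst case this parity is lost as the P\'eclet number $N$ grows, unless $\PP=\NC$. We take their equation on the unit square, with its layered wind and Neumann conditions, and divide the diffusion by $N$. The input is a source of either sign, bounded by $N$. Deciding the sign of the final solution on a fixed rectangle is $\PP$-complete when the solution is bounded by one and the answer is stable under small perturbations of the source. Parallel time $N\log^{O(1)}N$ suffices, while time $N^{1-\varepsilon}$ with polynomial work would give the same speed-up for every one-dimensional cellular automaton. Unless $\PP=\NC$, no loss computable in polylogarithmic parallel time with polynomial work is equivalent to the true energy error within a factor $N^{1/2-\varepsilon}$. With a unit additive tolerance and normalized data, the exponent $1/2$ is sharp: it is attained by a loss that never reads the source. For the linear model, the factor one is attainable.
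\end{abstract}

\end{frontmatter}

\section{Introduction}

Assessments of air quality rely on simulations, and a simulation is useful only together with some knowledge of its error. Physics Informed Neural Networks (PINNs) \cite{raissi} represent the whole space-time solution by one network, trained by minimizing a residual at collocation points. The plain residual can be a poor measure of the error. Robust variational PINNs \cite{rojas} and their collocation-based version, CRVPINN \cite{los}, therefore weight it with the inverse of a Gram matrix.

Sikora et al.\ \cite{source} carried this method over to time-dependent problems in order to study snowmobile exhaust under thermal inversion on Spitsbergen. For their linear model they give two-sided bounds between the loss and the discrete error, with constants that deteriorate as the diffusion decreases. They then add a Burgers term $uu_x$ and observe that training costs about the same. Their explicit reference solver takes $10^5$ consecutive time steps, whereas the loss treats all time levels at once. This raises two questions. Can a loss of this parallel kind remain robust for the nonlinear model when advection dominates? Can a space-time method avoid the sequential cost of time stepping for that model?

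For linear parabolic problems, polylogarithmic parallel time has long been known to be possible \cite{hvw}; see \cite{gander} for parallel-in-time methods in general. Obstructions are known for nonlinear rational recurrences in exact arithmetic \cite{kung}, for lattice gases \cite{moore} and for nonlinear recurrent networks \cite{merrill}. Gonzalez et al.\ \cite{gonzalez} relate the conditioning of the all-at-once least-squares loss to the largest Lyapunov exponent. These results concern discrete systems, so they leave open the possibility that a given differential equation has a better discretization or a better loss. Universal computation has been embedded in Euler flows \cite{cardona} and in reaction-diffusion systems \cite{turing}. We know of no earlier $\PP$-hardness result for the exact solution of a viscous Burgers-type equation, or for the estimation of its error.

In this paper we answer both questions negatively, under complexity assumptions, for the equation and the Neumann conditions prescribed in Section~6 of \cite{source}. At P\'eclet number $N$, a suitable source makes this scalar equation carry out of the order of $N$ steps of an arbitrary cellular automaton. Predicting the solution to a fixed accuracy is then $\PP$-hard, although the answer is insensitive to small perturbations of the source. The same construction yields a candidate solution whose energy error is either at most $N^{\varepsilon}$ or at least a constant times $\sqrt N$, and it is $\PP$-hard to tell which. This applies to every parallel loss, whatever its test functions or Gram matrix.

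These are worst-case statements for large $N$. The sources are designed for the purpose, change sign, and have amplitude proportional to $N$. The results do not conflict with the experiments in \cite{source}, which use fixed diffusion. The construction borrows the alternation of diffusion and thresholding from \cite{mbo}, and the use of large, fast forcing from control theory \cite{agrachev,coron}. The passage from a linear-size simulation to a bound on polynomial speed-up follows \cite{condon,moore}.

Section~\ref{sec:model} defines the model, the losses and the computational problem. Section~\ref{sec:sim} contains the simulation of circuits and its error analysis. Section~\ref{sec:upper} gives algorithms for the nonlinear and linear models. Section~\ref{sec:main} deduces the main results, Theorems~\ref{thm:sign} and~\ref{thm:loss}, and extends the hardness of prediction to Dirichlet conditions with a horizontal wind. We conclude in Section~\ref{sec:concl}.

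\section{Robust losses for the pollution propagation model}\label{sec:model}

Let $\Omega=(0,1)^2$ and $Q=\Omega\times(0,1)$. We consider
\begin{equation}\label{eq:model}
u_t+\alpha\,uu_x+v(y)u_y-\frac1N\Big(u_{xx}+\frac1{10}u_{yy}\Big)=S \ \text{ in }Q,
\qquad \partial_{\mathbf n}u=0,\qquad u(\cdot,0)=0,
\end{equation}
where $v(y)=0$ for $y<0.1$ and $v(y)=4$ for $y\ge0.1$. The \emph{linear model} has $\alpha=0$ and the \emph{Burgers-type model} has $\alpha=1$. The coefficients of \cite{source} correspond to $N=1$. (The error analysis and the code listing of \cite{source} use Dirichlet conditions instead; see Section~\ref{sec:dir}.)

For bounded $S$ there is a unique solution, which belongs to $W^{2,1}_p$ for all $p<\infty$ \cite{lsu}; the corners are removed by even reflection. We often use the comparison principle for weak solutions of linear parabolic inequalities with bounded coefficients. On each side of the domain, either the values or the outward normal derivatives are to be ordered. The symbol $\nabla$ is the spatial gradient, and the energy norm is
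\[
\|e\|_\V^2=\int_Q e^2+|\nabla e|^2 .
\]

\subsection{Collocation data}

Two absolute constants, a rational $c_0\in(0,1)$ and a multiple $m_0$ of $10$, are fixed in Section~\ref{sec:sim}. An \emph{instance} consists of an integer $N$ and a source $S$ with $|S|\le N$ that is constant on the cells of the uniform space-time grid of mesh $1/(m_0N)$. It is given as a table of rationals with $O(\log N)$ bits. A \emph{candidate} $u_\theta$ is given by such a table of values in $[-1,1]$ at the grid nodes, and is interpolated trilinearly.

A \emph{perturbed solution} is a solution of \eqref{eq:model} with source $S+S''$, where $S''$ is measurable and $|S''|\le c_0$. An instance is \emph{moderate} if all perturbed solutions are bounded by $1$ in absolute value and $\|S-\overline S\|_{L^1(Q)}\le1$. Here $\overline S(t)$ is the spatial mean of $S$.

Put $\Omega_*=[0,c_0]\times[0.04,0.06]$. In the \emph{sign problem} we are given a moderate instance and are promised that one of the following holds:
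\begin{itemize}
\item every perturbed solution is at least $c_0$ on $\Omega_*$ at $t=1$;
\item every perturbed solution is at most $-c_0$ on $\Omega_*$ at $t=1$.
\end{itemize}
The task is to decide which. Any solver with a sufficiently small fixed error in $L^1(\Omega)$ at the final time solves this problem.

\subsection{Parallel losses}

An algorithm is \emph{parallel}, or in $\NC$, if it is given by a logspace-uniform family of Boolean circuits with bounded fan-in, polynomial size and polylogarithmic depth. Depth measures parallel time. A problem is $\PP$-hard if every polynomial-time decision problem reduces to it in logarithmic space. It is $\PP$-complete if it is also solvable in polynomial time. It is conjectured that $\PP\ne\NC$ \cite{ghr}.

A \emph{loss} assigns a number $\Loss\ge0$ to each instance and candidate. Rational linear systems can be solved in $\NC$ \cite{cook}. Hence the CRVPINN loss $\mathrm{RES}^T\mathbf G^{-1}\mathrm{RES}$ is parallel for both models. It remains so on a polynomially finer grid, and with any invertible matrix $\mathbf G$ computed in parallel from $N$, $S$ and $u_\theta$.

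We say that a loss has \emph{ratio} $\varrho(N)$ if
\begin{equation}\label{eq:ratio}
\sqrt\Loss-1\;\le\;\|u_\theta-u\|_\V\;\le\;\varrho(N)\big(\sqrt\Loss+1\big)
\end{equation}
for all moderate instances and all candidates. The additive tolerance allows for discretization and rounding. A purely multiplicative two-sided bound implies \eqref{eq:ratio} after rescaling the loss, with $\varrho$ the quotient of its two constants.

\subsection{Array circuits}

An \emph{array circuit} of size $n$ has $n$ sites in a row and $n$ layers. Site $j$ holds a bit $p_j$, initially $0$. A layer simultaneously replaces each $p_j$ by the AND or the OR of $\{p_i:i\in A_j\}$, where $A_j$ is a set of sites contained in $\{j-1,j,j+1\}$. The gates may vary with the site and the layer. The empty AND is $1$ and the empty OR is $0$. The output is the final value of $p_1$.

Any $k$ steps of a fixed one-dimensional cellular automaton on $k$ cells are simulated by an array circuit of size $O(k)$. Indeed, take one indicator bit for each cell and state. Each new indicator is an OR of ANDs of boundedly many nearby indicators. Neighbouring sites can exchange their bits in one layer by copying each other. With a bounded number of spare sites per cell, one step therefore takes a bounded number of layers. A one-tape Turing machine is such an automaton, so evaluating array circuits is $\PP$-hard.

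\section{Simulation of circuits and error analysis}\label{sec:sim}

In this section $\alpha=1$. Bits are stored at different heights next to the side $x=0$. One layer of a circuit is evaluated on a single vertical line in the interior. That line is then carried to the boundary, where the Neumann condition copies its values back into a wide strip.

\medskip\noindent\textbf{Scaling.}
Let $\tau$ and $b$ be reciprocals of large integers, and put
\[
L_x=\tau bN,\quad L_y=bN,\quad T=\frac{b^2N}{10},\quad c_0=\frac{T}{L_x}=\frac b{10\tau},\quad \nu=10\tau^2\le1 .
\]
We use $L_xx$, $L_yy$, $Tt$ as new variables, divide $u$ by $c_0$ and $S$ by $c_0T$, and keep the old names. On $D=(0,L_x)\times(0,L_y)$ and for $0<t<T$ the equation becomes
\[
\B u:=\D_uu=S,\qquad \D_u=\partial_t+u\partial_x+\tilde v(y)\partial_y-\nu\partial_x^2-\partial_y^2 .
\]
The wind $\tilde v$ vanishes for $y<L_y/10$, and the perturbations satisfy $|S''|\le1/T$.

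The constants $\kappa,\delta,\ell,Z,C_0,M,K,M_1$ below are chosen first. Then we choose $\tau$ small, a length $R$ large, a time $\tau'$ small, and $b$ small, in this order. Finally $N$ is large. Up to and including Lemma~\ref{lem:track}, constants written as $C$ or $O(\cdot)$ do not depend on $\tau,R,b,N$ or the circuit.

\medskip\noindent\textbf{Storage of bits.}
Fix a smooth even function $\zeta$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Let $\chi_j(y)=\zeta(16(y-j))$, let $\Heat=e^{\partial_y^2}$ be the heat operator on $\mathbb R$, and put
\[
\kappa=\min_{|y|\le2}\Heat\chi_0(y)\in(0,1),\qquad \delta=\kappa/100 .
\]
Choose an integer $\ell\ge4$ such that the kernel of $\Heat$ has mass at most $\delta$ outside $(2-\ell,\ell-2)$.

The sites are the integers in $[0.02L_y,0.08L_y]$, and sums over $j$ run over the sites. Put $\overline M(t)=M-1+t/T$. We say that $u$ \emph{stores} the bits $(p_j)$ at time $t$ if $|u|\le\overline M(t)$ in $D$ and, for $x\le R$,
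\[
-1\le u\le2,\qquad |u-p_j|\le\delta\ \text{ whenever }|y-j|\le\tfrac14 .
\]
Then $g^-\le u\le g^+$ for $x\le R$, where
\[
g^+=2+\sum_j(p_j+\delta-2)\zeta(8(y-j)),\qquad
g^-=-1+\sum_j(p_j-\delta+1)\zeta(8(y-j)).
\]

\medskip\noindent\textbf{Ideal cycles.}
Let $Z$ be a large integer, $x_0=Z/\tau$ and $z=\tau(x-x_0)$. The functions $W(z,y)$ below coincide with a function $W_\infty(z)$ for $y$ outside a compact subset of $(0,L_y/10)$. We use two operations on them:
\[
\phi^*W=\partial_z\phi\cdot W(\phi(z,y),y),\qquad
\widetilde\Heat W=(1-\eta)W_\infty+\eta\,\Heat W .
\]
Here $\phi(\cdot,y)$ is an increasing diffeomorphism. The cut-off $\eta\in[0,1]$ is a fixed smooth function of $y/L_y$, equal to $1$ on $[0.01L_y,0.09L_y]$ and supported in $(0,L_y/10)$.

An \emph{ordinary cycle} corresponds to one layer. For $k=0,\dots,\ell-1$ define
\[
\mu_k=\sum_{j\equiv k\ (\mathrm{mod}\ \ell)}\ \sum_{i\in A_j}\chi_i\in[0,1],\qquad m_k=\delta+(1-\delta)\mu_k .
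\]
With $\omega(z)=z\zeta(4z)$, put
\begin{align*}
\phi_1&=z-\sum_{k=0}^{\ell-1}(1-m_k(y))\,\omega(z-k),\\
\phi_2&=z+\zeta(4z/Z)\sum_j(j\bmod\ell)\,\zeta(4(y-j)).
\end{align*}
Since $\omega'\le1$, we have $\partial_z\phi_1\ge\delta$. Also $\partial_z\phi_1=m_k(y)$ for $|z-k|\le\frac14$. Fix $Z\ge2\ell+2$ so large that $\partial_z\phi_2\ge\frac12$. Both maps are the identity for $|z|\ge Z-1$. Define
\[
W_1^\pm=\phi_1^*g^\pm,\qquad W_2^\pm=\widetilde\Heat W_1^\pm,\qquad W_3^\pm=\phi_2^*W_2^\pm .
\]
Thus gate $j$ collects its inputs on the line $z=j\bmod\ell$. Neighbouring gates use different lines, which allows signals to cross.

Let $\vartheta_j=\kappa/2$ for an OR gate and $\vartheta_j=\sum_{i\in A_j}\Heat\chi_i-\kappa/2$ for an AND gate. Put $\vartheta(y)=\sum_j\zeta(4(y-j))\vartheta_j(y)$, so that $|\vartheta|\le1$. Let $C_0\ge3$ bound $|W_i^\pm|+1$ for $i\le3$, for all bits and all functions $\mu_k$ with values in $[0,1]$. Choose an increasing diffeomorphism $\sigma$ of $\mathbb R$, equal to the identity outside a compact set, with
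\[
|\sigma|\le\delta/4\ \text{ on }[-C_0,-\kappa/4],\qquad |\sigma-1|\le\delta/4\ \text{ on }[\kappa/4,C_0].
\]
The outputs of the cycle are $f^\pm(y)=\sigma\big(W_3^\pm(0,y)-\vartheta(y)\big)$. The function
\[
\psi(\xi)=-\xi-\sigma^{-1}(-\xi)
\]
has compact support and $\inf\psi'>-1$. Fix an integer $M\ge C_0+\|\psi\|_\infty+2$. In particular $M\ge5$.

The \emph{final cycle} is used when all stored bits have the same value $p$. In it $W_1^\pm$ and $W_2^\pm$ are defined as above, with $\mu_k=\sum_j\chi_j$ for all $k$. Let $K=(M-2)/(2\delta)$. Take a diffeomorphism $\phi_3(z)$ that is the identity for $|z|\ge\frac14$ and satisfies $0<\phi_3'\le K=\phi_3'(0)$. Put $W_3^\pm=\phi_3^*W_2^\pm$ and $f^\pm=W_3^\pm(0,\cdot)$.

In both cycles, the derivatives of each order in $(z,y)$ are bounded uniformly in the bits, the gates and $N$. Let $M_1\ge M$ bound $|W_3^\pm|+1$ and $\|f^\pm\|_{C^2}$.

\begin{lemma}[Ideal cycles]\label{lem:ideal}
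In an ordinary cycle $-\delta/4\le f^\pm\le1+\delta/4$, and $|f^\pm(y)-p_j'|\le\delta/4$ for $|y-j|\le\frac14$, where $(p_j')$ is the result of the layer.

In the final cycle $W_3^-\ge2-M$. If $p=0$, then $W_3^+\le M-2$. If $p=1$, then $f^-\ge29M$ on $[0.02L_y,0.08L_y]$.
\end{lemma}

\begin{proof}
We have $|g^\pm|\le2$, and $g^\pm=p_i\pm\delta$ on the support of $\chi_i$. Since $m_k=\mu_k+\delta(1-\mu_k)$,
\[
\Big|m_kg^\pm-\sum_{j\equiv k}\sum_{i\in A_j}p_i\chi_i\Big|\le2\delta .
\]
Let $|y-j|\le\frac14$ and $k=j\bmod\ell$. Then $W_3^\pm(0,y)=\Heat(m_kg^\pm)(y)$. The terms of the other gates congruent to $k$ are supported at distance at least $\ell-2$ from $y$. Hence
\[
\Big|W_3^\pm(0,y)-\sum_{i\in A_j}p_i\Heat\chi_i(y)\Big|\le3\delta .
\]
Each $\Heat\chi_i(y)$ here is at least $\kappa$. So $W_3^\pm(0,y)-\vartheta(y)$ is at least $\kappa/4$ if $p_j'=1$, and at most $-\kappa/4$ otherwise. The properties of $\sigma$ give the first claim.

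In the final cycle $|m_0g^\pm-p\sum_j\chi_j|\le2\delta$, where $m_0$ denotes the mask with $k=0$. For $|z|\le\frac14$ this gives $W_2^-\ge-2\delta$, and $W_2^+\le2\delta$ if $p=0$. If $p=1$, it gives $W_2^-\ge\kappa-2\delta=98\delta$ on the stated interval. Multiply by $\phi_3'$ and use $49(M-2)\ge29M$. For $|z|\ge\frac14$ we have $|W_3^\pm|\le C_0\le M-2$.
\end{proof}

\begin{lemma}[Approximate solutions]\label{lem:approx}
Let $\tau$ be small and $N$ large. For each cycle there is a source $S_c$, supported in $x\le2x_0$ and independent of the stored bits, on a time interval of length at most $3/2$. There are also functions $U^\pm$, continuous and piecewise smooth in time, which satisfy the Neumann condition and the following:
\begin{enumerate}
\item[(i)] $U^\pm=g^\pm$ initially, and $-1\le U^\pm\le2$ at $x=0$ and $x=2x_0$ at all times;
\item[(ii)] $\int\|\B U^\pm-S_c\|_\infty\,dt\le C\tau$ and $\int\|U_x^\pm\|_\infty\,dt\le C$;
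\item[(iii)] at the end, $U^\pm=f^\pm+O(\tau)$ for $|x-x_0|\le\tau^2$. At that time $|U^\pm|\le M-2$ in an ordinary cycle, and $U^\pm=W_3^\pm$ in the final cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
We realize the operations one after another, measuring $t$ from the start of each stage. All functions below are independent of $y$ near $y=0$ and for $y\ge L_y/10$, and independent of $x$ near the vertical sides. So the wind term vanishes and the boundary condition holds.

\emph{Pull-back, of duration $\tau$.} Put $s=t/\tau$ and
\[
\phi^{(s)}=z+(3s^2-2s^3)(\phi-z),\qquad V=(\phi^{(s)})^*W,\qquad
A=-\tau^{-2}\,\frac{\partial_s\phi^{(s)}}{\partial_z\phi^{(s)}} .
\]
Since $\partial_sV=\partial_z\big(W(\phi^{(s)},y)\,\partial_s\phi^{(s)}\big)$, we have $V_t+(AV)_x=0$. Also $A=0$ at $s=0$ and $s=1$. Take $S_c=\B A$ and $U=A+V$. Then
\[
\B U-S_c=VV_x-\nu V_{xx}-V_{yy}=O(1),\qquad U_x=O(1/\tau).
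\]

\emph{Diffusion, of duration $1$.} Take $S_c=0$ and $U=(1-\eta)W_\infty+\eta\,e^{t\partial_y^2}W$, where $W=W_1^\pm$. Then $U_x=O(\tau)$ and $\B U=O(\tau+1/L_y)=O(\tau)$.

These two kinds of stages lead from $g^\pm$ to $W_3^\pm$, which completes the final cycle. An ordinary cycle has two more stages. Write $\xi=(x-x_0)/\tau$, so that $z=\tau^2\xi$.

\emph{Impulse, of duration $\tau^2$.} Take $S_c=\tau^{-2}\big(\psi(\xi)-\vartheta(y)\zeta(z)\big)$ and $U=W_3^\pm+tS_c$. Both $\B U-S_c$ and $U_x$ are $O(1/\tau)$. The stage ends at
\[
U_0(\xi,y)=h(\tau^2\xi,y)+\psi(\xi),\qquad h(z,y)=W_3^\pm(z,y)-\vartheta(y)\zeta(z),
\]
and $|U_0|\le M-2$.

\emph{Free flight, of duration $\tau$.} Take $S_c=0$ and $s=t/\tau$. For each $y$, let $U$ solve $U_s+UU_\xi=0$ with initial value $U_0$. For $0\le s\le1$ and small $\tau$, the derivative of $\xi\mapsto\xi+sU_0$ has a positive lower bound, because $\inf\psi'>-1$. So $U$ is smooth, $|U|\le M-2$, and its derivatives in $(\xi,y)$ up to order two are $O(1)$. Therefore
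\[
\B U=-10U_{\xi\xi}-U_{yy}=O(1),\qquad U_x=O(1/\tau).
\]
Let $q$ be the value of $U$ at $\xi=0$, $s=1$. Its characteristic starts at $\xi=-q$, so
\[
q=h(-\tau^2q,y)+q-\sigma^{-1}(q).
\]
Hence $q=\sigma(h(0,y))+O(\tau^2)=f^\pm(y)+O(\tau^2)$, and (iii) follows from the bound on $U_x$. Multiplying each estimate by the duration of its stage gives (ii). At $|z|=Z$ only the diffusion stage acts, which gives (i).
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
Let $R$ be large in terms of $\tau$. Suppose that $u$ stores $(p_j)$ at the start of a cycle, and that $\B u=S_c+S'+S''$, where $|S'|\le\tau$ and $S'$ is supported in $x\le2x_0$. Then, throughout the cycle,
\[
U^--C\tau\le u\le U^++C\tau\ \text{ for }x\le2x_0,\qquad |u|\le\overline M(t)\ \text{ for }x\ge2x_0 .
\]
\end{lemma}

\begin{proof}
Let the cycle start at $t_0$. The maximum principle gives $|u|\le B$, where $B$ depends on $\tau$ but not on $R$, $b$ or $N$. The difference $d=u-U^+$ satisfies $\D_ud+U_x^+d\le r(t)$, with $r\ge0$ and $\int r\le C\tau$. Initially $d\le0$ for $x\le R$, and $d\le2M$ everywhere. With $\Lambda(t)=\int_{t_0}^t\|U_x^+\|_\infty\le C$, comparison gives
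\begin{equation}\label{eq:track}
d\le e^{\Lambda(t)}\Big(\int_{t_0}^tr+2Me^{(B+1)(t-t_0)}\frac{\cosh x}{\cosh R}\Big).
\end{equation}
For $x\le2x_0$ and large $R$ this is at most $C\tau$. The lower bound is proved in the same way. In particular $|u|\le3$ on the line $x=2x_0$. To its right the only source is $S''$, and we compare with $\pm\overline M(t)$.
\end{proof}

We now fix $\tau$ so small that $C\tau\le1$ in Lemma~\ref{lem:track} and that, at the end of every cycle,
\begin{equation}\label{eq:line}
|u|\le M_1\ \text{ in }D,\qquad f^--\tfrac\delta2\le u\le f^++\tfrac\delta2\ \text{ for }|x-x_0|\le\tau^2 .
\end{equation}
We then fix an integer $R\ge2\log(24M)$ for which Lemma~\ref{lem:track} holds.

Each cycle is followed by a \emph{reset} of rational duration $\tau'\le\frac12$. Choose a $C^1$ piecewise quadratic function $X\ge0$ on $[0,\tau']$, with rational coefficients and breakpoints, such that
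\[
X(0)=x_0,\quad X'(0)=0,\quad X(\tau'/2)=0,\quad X(\tau')=R .
\]
We require $X'(\tau')=0$ after an ordinary cycle and $X'(\tau')=-2M$ after the final cycle. The source of the reset is $X''(t)$, which is constant in space.

\begin{lemma}[Reset]\label{lem:reset}
Let $\tau'$ be small and let \eqref{eq:line} hold at the start of a reset. During the reset, the supremum of $w=u-X'$ increases, and its infimum decreases, at rate at most $1/T$. At its end,
\[
f^--\tfrac34\delta\le w\le f^++\tfrac34\delta\qquad\text{for }x\le R .
\]
\end{lemma}

\begin{proof}
We have $\D_uw=S''$, which gives the first claim and $|w|\le M_1+1$. Put $E(s)=1-\zeta(2s/\tau^2)$. The expression
\[
\D_u\big[E(x-X(t))\big]=wE'-\nu E''
\]
is bounded independently of $X$ and $\tau'$. So, for a constant $C_\tau$ independent of them,
\[
\overline w=f^+(y)+\tfrac\delta2+2M_1E(x-X(t))+C_\tau t
\]
satisfies $\D_u\overline w\ge1/T$. It dominates $w$ initially. Its outward derivative at $x=0$ is $-2M_1E'(-X)\ge0$, and its normal derivative vanishes on the other sides. Thus $w\le\overline w$ up to time $\tau'/2$.

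At that time $X=0$, so we may replace $E(s)$ by the smooth function $E(s)\mathbf 1_{s>0}$ without changing $\overline w$ in $D$. The new barrier satisfies the same inequalities. At time $\tau'$ its $E$-term vanishes for $x\le R$. Choose $C_\tau\tau'\le\delta/4$. The lower bound is symmetric.
\end{proof}

\noindent\textbf{Assembly of the source.}
Consider an array circuit of size $n$, where $N/n$ exceeds a large constant. Divide the sites into consecutive blocks of between $n$ and $2n$ sites, and run one copy of the circuit in each block. Add $2n$ layers that copy the output $p$ to all sites of the block. Apply an ordinary cycle and a reset for each layer, and then the final cycle and its reset. This ends at a time $t_1\le2(3n+1)\le T/2$. Afterwards the source is zero.

On a strip $|y-j|\le\frac12$, the source $S_c$ depends only on $j\bmod\ell$, on the type of the cycle, and on the gates, if any, at $j-1,j,j+1$. Up to translation there are finitely many such functions. They are piecewise smooth and do not depend on $b$ or $N$. Replace each of them, once and for all, by a rational step function with rational breakpoints, supported in $x\le2x_0$, with error at most $\tau$. This error is the term $S'$ of Lemma~\ref{lem:track}.

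The zero initial value stores the zero bits. By Lemmas~\ref{lem:ideal}--\ref{lem:reset}, each ordinary cycle with its reset turns a solution that stores $(p_j)$ into one that stores $(p_j')$. The same lemmas for the final cycle, and the maximum principle after it, give
\begin{equation}\label{eq:after}
\begin{aligned}
&u\ge-3M&&\text{for }t\ge t_1,\\
&u\le-M&&\text{for }t\ge t_1,\text{ if }p=0,\\
&u(\cdot,t_1)\ge8M&&\text{on }[0,R]\times[0.02L_y,0.08L_y],\text{ if }p=1 .
\end{aligned}
\end{equation}
Let $\beta(t)$ be $0$ during cycles, $X'$ during resets, and $-2M$ after $t_1$. It is continuous and piecewise linear. The bounds above show that $|u|,|\beta|\le M_2$ on $[0,T]$, with $M_2$ independent of $b$ and $N$. All of this holds for every admissible $S''$.

\begin{lemma}[Spreading of the output]\label{lem:spread}
If $p=1$ and $b$ is small, then $u(\cdot,T)\ge1$ on $[0,T]\times[0.04L_y,0.06L_y]$.
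\end{lemma}

\begin{proof}
Put $s=t-t_1$ and
\[
Y=M-5M\tanh\Big(\frac{5M}{2\nu}\big(x-\tfrac R2-(M-1)s\big)\Big),\qquad Y_1=7M+e^{-s}(2-\cosh x).
\]
Since $YY_x-\nu Y_{xx}=MY_x$, we have $\B(Y-s/T)=(1-s/T)Y_x-1/T\le-1/T$.

Where $Y_1\ge Y$ we have $Y_1>-4M$. This forces $x<s+\log(24M)\le s+R/2$, and hence $Y_1\ge Y\ge M$. In a neighbourhood of this set $Y_1-s/T\ge2$, so
\[
\B(Y_1-s/T)\le e^{-s}(-2+2\cosh x-2\sinh x)-1/T\le-1/T .
\]
Thus $\underline u=\max(Y,Y_1)-s/T$ is a weak subsolution. It is nonincreasing in $x$, and $\underline u_x=0$ at $x=0$, where $Y_1>Y$. Also $|\underline u_x|\le\lambda$, with $\lambda$ independent of $b$ and $N$. Finally $\underline u\le8M$, and $\underline u\le-3M$ for $s=0$, $x\ge R$.

On the band $|y-L_y/20|\le0.03L_y$ there is no wind. There $d=\underline u-u$ satisfies $\D_ud+\underline u_xd\le0$. By \eqref{eq:after}, $d\le0$ at $s=0$ and $d\le11M$ at all times. Comparison gives
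\[
d\le11M\,e^{(\lambda+1)s}\,\frac{\cosh(y-L_y/20)}{\cosh(0.03L_y)} .
\]
Choose $b$ so small that $(\lambda+1)T\le0.01L_y$. For large $N$ we then have $d\le1$ when $|y-L_y/20|\le0.01L_y$. For these $y$ we get $u\ge M-2$ whenever $x\le(M-1)s$. At $t=T$ this range contains $[0,T]$.
\end{proof}

We now fix $b$. Besides Lemma~\ref{lem:spread}, we require
\begin{equation}\label{eq:b}
(M_2+1)c_0\le\tfrac14,\qquad c_0b^2\|S\|_\infty\le1,\qquad 4c_0^2x_0\|S\|_\infty\le1,
\end{equation}
where $\|S\|_\infty$ is a bound, independent of $b$, for all the scaled sources. From here on $c,C>0$ may depend on everything except $N$ and the circuit.

\begin{lemma}[Error of a spatially constant candidate]\label{lem:error}
Let $S''=0$ and $e=u-\beta$. On $D\times(0,T)$,
\[
\|e\|_{H^1}^2\le Cn^2N\ \text{ if }p=0,\qquad \|\nabla e\|_{L^2}^2\ge cN^2\ \text{ if }p=1 .
\]
\end{lemma}

\begin{proof}
We have $|e|\le2M_2$ and $\D_ue=S_0$, where $S_0$ is bounded and supported in $x\le2x_0$, $t\le t_1$. Put $F(s)=\exp(-s)\,\zeta(4s^+/L_x)$. This function is nonincreasing and vanishes for $s\ge L_x/2$. If $\gamma'$ is bounded, then
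\[
\D_u\big[F(x-\gamma(t))\big]=(\gamma'-u-\nu)F+O\big(\exp(-L_x/4)\big).
\]
Take $\gamma(t)=2x_0+(M_2+1)t$, which is at most $L_x/2$ by \eqref{eq:b}. Comparison on $x\ge2x_0$ gives
\begin{equation}\label{eq:cone}
|e|\le2M_2F(x-\gamma(t))+Ct\exp(-L_x/4).
\end{equation}
For $x\le2x_0$ this inequality is trivial.

Let $p=0$. After $t_1$ we have $u+\nu\le-1$ and $S_0=0$. Comparison on all of $D$ shows that \eqref{eq:cone} remains true if $\gamma$ is continued from $t_1$ with slope $-1$. Since $\gamma(t_1)\le Cn$ and $|e|\le2M_2$, integration gives $\|e\|_{L^2}^2\le Cn^2N$. Now test
\[
e_t-\nu e_{xx}-e_{yy}=S_0-ue_x-\tilde ve_y
\]
with $e$ and with $e_t$. In the space-time $L^2$ norm this yields
\[
\|\nabla e\|^2\le C\big(\|e\|^2+\|S_0\|^2\big),\qquad \|e_t\|^2\le C\big(\|\nabla e\|^2+\|S_0\|^2\big).
\]
As $\|S_0\|^2\le CnN$, the first claim follows.

Let $p=1$. Take a smooth nondecreasing $\Phi$ that equals $0$ on $(-\infty,-3M/2]$ and $1$ on $[-M,\infty)$. Then $q(r)=\int_{-\infty}^rs\Phi'(s)\,ds\le0$. For $t>t_1$ and $y<L_y/10$,
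\[
\Phi(u)_t+q(u)_x=\nu\Phi(u)_{xx}+\Phi(u)_{yy}-\Phi''(u)(\nu u_x^2+u_y^2).
\]
Integrate against $\varphi(y)=\zeta(100y/L_y-5)$. By \eqref{eq:cone}, $q(u)=0$ at $x=L_x$. The boundary term at $x=0$ is nonpositive. Since $|\varphi''|\le CN^{-2}$ and $\nabla u=\nabla e$,
\[
\frac d{dt}\int_D\Phi(u)\varphi\le C+C\int_D|\nabla e|^2 .
\]
The integral on the left is at most $CnN$ at time $t_1$, by \eqref{eq:cone}. It is at least $0.02L_yT$ at time $T$, by Lemma~\ref{lem:spread}. Hence $\|\nabla e\|^2\ge cN^2-CnN$, and $N/n$ is large.
\end{proof}

\noindent\textbf{Return to the unit cube.}
In scaled variables the collocation grid has spacings $\tau b$, $b$ and $b^2/10$, each divided by the grid constant of Section~\ref{sec:model}. Choose that constant divisible by $10$ and by the denominators of all the breakpoints and durations above. Then $S$ is constant on the cells, and $u_\theta=c_0\beta(Tt)$ is a candidate. By \eqref{eq:b}, the unscaled data satisfy $|S|\le N$ and $\|S-\overline S\|_{L^1(Q)}\le1$, and all perturbed solutions are bounded by $1$. Each entry of the instance is obtained from a fixed finite table by index arithmetic and multiplication by $N$. Undoing the scaling multiplies squared $L^2$ norms of first derivatives by constant multiples of $1/N$. We have proved the following.

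\begin{proposition}\label{prop:sim}
There are absolute constants $c,C>0$ with this property. From an array circuit of size $n$ and an integer $N\ge Cn$ one can compute, in space $O(\log N)$, a moderate instance of the Burgers-type model and a candidate $u_\theta$ such that:
\begin{enumerate}
\item[(i)] if the output is $0$, all perturbed solutions are at most $-c_0$ on $\Omega_*$ at $t=1$, and $\|u_\theta-u\|_{H^1(Q)}\le Cn$;
\item[(ii)] if the output is $1$, all perturbed solutions are at least $c_0$ on $\Omega_*$ at $t=1$, and $\|\nabla(u_\theta-u)\|_{L^2(Q)}\ge c\sqrt N$.
\end{enumerate}
\end{proposition}

\section{Comparison with time stepping and with the linear model}\label{sec:upper}

We return to the variables of \eqref{eq:model}. The algorithms below use standard ideas. We include them so that the upper and lower bounds refer to the same continuous problem.

Let $\Delta_N=N^{-1}(\partial_x^2+\frac1{10}\partial_y^2)$ with Neumann conditions. Suppose that $w_t-\Delta_Nw=f$ and $w(\cdot,0)=0$. The Gaussian kernel and reflection show that $w$ and $\nabla w$ are H\"older continuous in $(x,y,t)$, with exponent $\frac14$ and constant $CN\|f\|_\infty$. They also give $\|\nabla e^{s\Delta_N}\|_{\infty\to\infty}\le C\sqrt{N/s}$. By Duhamel's formula, for every $s>0$,
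\[
\|\nabla w\|_\infty\le C\sqrt N\big(s^{-1/2}\|w\|_\infty+s^{1/2}\|f\|_\infty\big).
\]
Write $\Nl(w)=\alpha ww_x+vw_y$. If $w$ solves \eqref{eq:model} with source $\widehat S$ and $\alpha|w|\le1$, take $f=\widehat S-\Nl(w)$ and $s=c/N$ with $c$ small. Absorbing the gradient term gives
\begin{equation}\label{eq:grad}
\|\nabla w\|_\infty\le C\big(N\|w\|_\infty+\|\widehat S\|_\infty\big).
\end{equation}

Refine the collocation grid to an inverse polynomial mesh $h$. For a function $g$ that is constant on the fine cells, let $w[g]$ solve the heat equation above with $f=S-g$. Then $w[g]$ solves \eqref{eq:model} exactly, with source
\begin{equation}\label{eq:back}
S+\Nl(w[g])-g .
\end{equation}
Point values of $w[g]$ and $\nabla w[g]$ are linear forms in the cell values of $S-g$. Their coefficients can be computed in $\NC$ to any inverse polynomial accuracy: omit a short final interval from Duhamel's integral and truncate the cosine series. Let $\Pi$ replace a function on each fine cell by its value at the spatial centre and the initial time of that cell.

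\begin{lemma}[Time stepping]\label{lem:step}
For $\alpha=1$, the sign problem has uniform circuits of polynomial size and depth $N\log^{O(1)}N$.
\end{lemma}

\begin{proof}
We construct $g$ on successive time slabs of length $s=c/N$, aligned with the fine grid. We maintain $|g|\le CN$ and $|\Nl(w[g])-g|\le c_0$. By \eqref{eq:back}, the part of $w$ already constructed is a perturbed solution. So at the start of a slab $|w|\le1$, and $|w_x|,|w_y|\le C_1N$ by \eqref{eq:grad}.

If $c$ is small and $|g|\le7(C_1+1)N$ on the slab, Duhamel's formula gives $|w|\le2$ and $|w_x|,|w_y|\le(C_1+1)N$ there. Hence $|\Nl(w)|\le6(C_1+1)N$. Changing $g$ by at most $\epsilon$ on the slab changes $w$ by at most $s\epsilon$ and $\nabla w$ by at most $C\sqrt{Ns}\,\epsilon$. Thus, for small $c$, the map $g\mapsto\Pi\Nl(w[g])$ is a contraction of this ball with factor $\frac12$.

After $O(\log N)$ rounded iterations, each of them parallel, $|g-\Pi\Nl(w[g])|\le c_0/2$. The wind is constant on each cell, so the H\"older bound gives $|\Pi\Nl(w)-\Nl(w)|\le c_0/2$ for a suitable $h$. This closes the induction. After $O(N)$ slabs, evaluate $w$ at a point of $\Omega_*$ at $t=1$, with error less than $c_0$.
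\end{proof}

\begin{lemma}[Linear model]\label{lem:linear}
For $\alpha=0$ and each fixed $k$, point values of $u$ and the number $\|u_\theta-u\|_\V$ can be computed in $\NC$ with error $N^{-k}$.
\end{lemma}

\begin{proof}
Now $g=\Pi\Nl(w[g])$ is a linear system of polynomial size, in which each time level depends only on earlier ones. Compute its coefficients with error $\epsilon$, and solve the resulting unit triangular rational system exactly, in $\NC$ \cite{cook}.

Suppose that $|\Nl(w)-g|\le1$ up to some time level. Then $|w|\le N+1$, and $|\nabla w|\le CN^2$ by \eqref{eq:grad}. Hence $|g|\le CN^2$ up to the next level, and there
\[
|\Nl(w)-g|\le CN^3h^{1/4}+CN^2\epsilon h^{-3}.
\]
For any fixed $k'$, suitable inverse polynomial $h$ and $\epsilon$ make this at most $N^{-k'}$. By induction this bound holds on $Q$. The maximum principle and \eqref{eq:grad}, applied to $u-w$, give $|u-w|+|\nabla(u-w)|\le CN^{1-k'}$. The integrand in $\|u_\theta-w\|_\V^2$ is H\"older continuous on each cell with a polynomial constant. So the midpoint rule with polynomially many points evaluates the norm accurately enough.
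\end{proof}

\section{Parallel cost of prediction and of robust losses}\label{sec:main}

\begin{theorem}\label{thm:sign}
For the linear model \eqref{eq:model} the sign problem is in $\NC$. For the Burgers-type model \eqref{eq:model}:
\begin{enumerate}
\item[(a)] the sign problem is $\PP$-complete;
\item[(b)] it has uniform circuits of polynomial size and depth $N\log^{O(1)}N$;
\item[(c)] if it has such circuits of depth $O(N^{1-\varepsilon})$, where $0<\varepsilon<1$, then $k$ steps of every one-dimensional cellular automaton on $k$ cells can be computed with polynomial size and depth $O(k^{1-\varepsilon})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The linear case is Lemma~\ref{lem:linear}. Lemma~\ref{lem:step} gives (b) and membership in $\PP$. Proposition~\ref{prop:sim} with $N=\lceil Cn\rceil$ gives hardness. For (c), apply this reduction to each output bit of the automaton. Then $N=O(k)$, and the reduction itself has depth $O(\log^2k)$.
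\end{proof}

In particular, consider a deterministic training procedure whose initialization, epochs and evaluation are parallel algorithms on a state of polynomial size. Suppose that it always reaches a sufficiently small fixed accuracy at the final time. It needs more than polylogarithmically many epochs unless $\PP=\NC$. It needs more than $O(N^{1-\varepsilon})$ epochs unless all these automata admit a polynomial parallel speed-up.

\begin{theorem}\label{thm:loss}
Consider losses for \eqref{eq:model} on moderate instances, with ratio defined by \eqref{eq:ratio}.
\begin{enumerate}
\item[(a)] The linear model has a parallel loss of ratio $1$.
\item[(b)] The Burgers-type model has a parallel loss of ratio $O(\sqrt N)$ that does not depend on $S$.
\item[(c)] If the Burgers-type model has a parallel loss of ratio $O(N^{1/2-\varepsilon})$ for some $\varepsilon>0$, then $\PP=\NC$.
\end{enumerate}
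Part (c) also holds if $\|e\|_\V$ is replaced by any seminorm lying between fixed positive multiples of $\|\nabla e\|_{L^2(Q)}$ and $\|e\|_{H^1(Q)}$.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:linear}.

For (b), test \eqref{eq:model} with $u-\overline u(t)$, where $\overline u$ is the spatial mean. The two advection terms reduce to integrals over the sides of $\Omega$ and the line $y=0.1$. They are bounded because $|u|\le1$. The source term is at most $2\|S-\overline S\|_{L^1(Q)}$. Hence $\|u\|_\V\le C_*\sqrt N$ with an absolute constant $C_*$. Let $\sqrt\Loss$ be a nonnegative approximation, within $1$, of $(\|u_\theta\|_\V-C_*\sqrt N)^+$. The triangle inequality gives
\[
\sqrt\Loss-1\le\|u_\theta-u\|_\V\le\sqrt\Loss+1+2C_*\sqrt N .
\]

For (c), we may assume $\varepsilon<\frac12$. Given an array circuit of large size $n$, let $N=n^{\lceil2/\varepsilon\rceil}$. Evaluate the loss on the instance and candidate of Proposition~\ref{prop:sim}. If the output is $0$, then $\sqrt\Loss\le Cn+1$. If it is $1$, then $\sqrt\Loss\ge cN^\varepsilon-1\ge cn^2-1$. Comparing $\Loss$ with $n^3$ evaluates the circuit in $\NC$. Only the two error bounds of Proposition~\ref{prop:sim} were used, which gives the last assertion.
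\end{proof}

The last assertion covers the continuous counterparts of both error measures in \cite{source}: the parabolic trial norm and the space-time $H^1$ norm.

\subsection{Extension to Dirichlet conditions}\label{sec:dir}

The Neumann condition served to copy values from one line into a strip. A line at which the wind diverges can do the same, and it is enough to turn the step wind through a right angle.

\begin{proposition}\label{prop:dir}
In the Burgers-type model, replace $v(y)u_y$ by $-4\cdot\mathbf 1_{x<1/2}\,u_x$ and impose $u=0$ on $\partial\Omega$. For suitable values of the two constants of Section~\ref{sec:model}, it is $\PP$-hard to decide the sign of $u$ at a given point of $Q$ at which $|u|\ge c_0$.
\end{proposition}

\begin{proof}
Scale as in Section~\ref{sec:sim}, with the origin at $x=\frac12$, and use the same cycles and resets. The operator $\D_u$ now contains $-a\mathbf 1_{x<0}\partial_x$ in place of the vertical wind. Here $a=4/c_0$ can be made as large as needed by decreasing $b$. First impose Neumann conditions on the outer boundary, and define storage on $-\tau^2/2\le x\le R$.

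The functions $U^\pm$ do not depend on $x$ for $x\le0$, so Lemma~\ref{lem:approx} is unchanged. In the bracket in \eqref{eq:track}, add $2M\exp(-\lambda_1(x+\tau^2/2))$. This term covers the initial values for $x\le-\tau^2/2$. For large $\lambda_1$, the term and its image under $\D_u$ are at most $\tau$ in absolute value on $x>0$, and the latter is absorbed into $r$. On $x<0$ it is a supersolution if $a\ge B+\lambda_1$, and the wind acts on $\cosh x$ with the favourable sign. The outward derivative of the sum is nonnegative for large $N$. So Lemma~\ref{lem:track} holds on $0\le x\le2x_0$, and $|u|\le\overline M(t)$ on both sides of this strip.

In the first half of a reset, the wind contributes $-aE'(x-X)\ge0$ on $x<0$. In the second half, use the stationary term $E(x)$ on $x<0$. There $(u-a)E'\ge0$ if $a\ge M_2$. So Lemma~\ref{lem:reset} holds for $-\tau^2/2\le x\le R$. Consequently $u(0,L_y/20,t_1)$ is at most $-M$ if $p=0$ and at least $8M$ if $p=1$.

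Let $u^D$ be the Dirichlet solution with the same source. For $t\le t_1$ the maximum principle gives $|u^D|\le Cn$. The proof of \eqref{eq:grad} applies to the present wind and gives $|u_x|\le C$ in scaled variables. The difference $d=u^D-u$ solves $\D_{u^D}d+u_xd=0$ and vanishes initially. Hence
\[
|d|\le Cn\,e^{Cnt}\Big(\frac{\cosh x}{\cosh(L_x/2)}+\frac{\cosh(y-L_y/2)}{\cosh(L_y/2)}\Big).
\]
At $(0,L_y/20,t_1)$ this is at most $\exp(Cn^2-cN)$, which is less than $1$ when $N$ is a large multiple of $n^2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Adding the term $uu_x$ hardly changes the cost of evaluating a collocation residual. Unless $\PP=\NC$, it does change what such a parallel evaluation can reveal at high P\'eclet number. For the linear Neumann model, the true energy error can be computed in polylogarithmic parallel time. For the Burgers-type Neumann model, no parallel loss improves by a power of $N$ on an estimate that ignores the source. The parallel time of ordinary time stepping is also optimal up to a factor $N^{o(1)}$, unless every one-dimensional cellular automaton admits a polynomial speed-up.

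The proofs use sources of both signs that reverse the horizontal flow many times. They do not cover nonnegative emissions, such as the single moving source of \cite{source}, or Dirichlet conditions with the vertical wind. Assuming $\PP\ne\NC$, a parallel loss for the nonlinear model that is robust uniformly in $N$ must rely on some restriction of the data or of the model. Finding the weakest sufficient restriction is a natural subject for future work.

\end{document}
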